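# Linear Coupling without the Bregman Proximal Operator: Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear coupling accesses the non-smooth part of a composite objective through two proximal operators. One uses a squared norm (the gradient step) and the other a Bregman divergence (the mirror step). The first is known to be dispensable. We ask whether the second is. The difficulty is that a gradient step in a non-differentiable norm does not reveal a subgradient. We give an accelerated method, valid in every norm, that accesses the non-smooth part only through gradient steps, which may be inexact. We also prove matching lower bounds for deterministic methods. If the mirror map is 1-strongly convex and $\rho$-smooth, giving up the mirror step multiplies the optimal error after $N$ calls by $\Theta(\min\{\rho,N\})$. If the mirror map merely has range $\Delta$, a dimension-free $1/N^2$ rate survives, but its best constant grows from $O(\Delta)$ to $e^{\Theta(\Delta)}$.

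## 1 INTRODUCTION

This paper concerns the problem

$$\min_{x\in\mathbb R^d} f(x)=g(x)+h(x),\tag{1}$$

where $g$ is convex and $L$-smooth in an arbitrary norm $\|\cdot\|$, and $h$ is closed, proper and convex. We assume that a minimizer $x^\star$ exists.

Linear coupling [Allen-Zhu and Orecchia, 2017], like the scheme of Nesterov [2005], accelerates by combining two updates. In the composite version analyzed by Zhou and Pan [2022], they are

$$\operatorname*{argmin}_y\ \langle c,y\rangle+h(y)+\tfrac\lambda2\|y-x\|^2\qquad\text{(gradient step)},\tag{2}$$

$$\operatorname*{argmin}_y\ \langle c,y\rangle+h(y)+\tfrac1\eta V_\psi(y,x)\qquad\text{(mirror step)},\tag{3}$$

where $V_\psi$ is the Bregman divergence of a mirror map $\psi$. Zhou and Pan assume an inexact oracle for each. Outside Euclidean geometry, these are different demands on $h$. For example, if $h$ and the norm are polyhedral, then (2) reduces to a one-parameter family of linear programs, whereas (3) is nonlinear.

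The mirror step alone suffices for acceleration [Auslender and Teboulle, 2006, Tseng, 2008]. We study the opposite question, which we have not found in the literature: *how fast can (1) be solved if $h$ is accessible only through (2)?*

In the Euclidean norm, FISTA gives the answer [Beck and Teboulle, 2009]. More generally, if the squared norm is differentiable and (2) is solved exactly, the optimality condition yields a subgradient of $h$. Existing accelerated methods built on non-Euclidean steps assume access to such a gradient or subgradient [Bai and Bullins, 2024, Contreras et al., 2025]. In a norm such as $\ell_1$, however, the output of (2) does not determine one. For linear $h$, it can reveal just one coordinate of the slope.

Related oracles suggest that acceleration might fail. Greedy coordinate descent has been accelerated by adding random coordinate steps [Lu et al., 2018, Locatello et al., 2018]. Conditional gradient sliding still uses $O(1/\epsilon)$ linear minimizations [Lan and Zhou, 2016]. Weak proximal oracles do not support acceleration in the worst case [Garber, 2026].

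We show that gradient steps do support it, and determine the price. In the table, $V=V_\psi(x^\star,x_0)$, $R=\|x^\star-x_0\|$, and $N$ counts oracle calls. The first row is the assumption of Zhou and Pan.

| Mirror map | With (3) | Only (2), known tools | Only (2), this paper |
|---|---|---|---|
| $\rho$-smooth | $\Theta(LV/N^2)$ | $\tilde O(\min\{\rho^2,N\}LV/N^2)$ | $\Theta(\min\{\rho,N\}LV/N^2)$ |
| range $\Delta$ | $O(\Delta LR^2/N^2)$ | $O(LR^2/N)$ | $e^{\Theta(\Delta)}LR^2/N^2$ for large $N$ |

Our method never computes a subgradient of $h$. It maintains a lower model of $f$ that is valid up to a quadratic defect, and shrinks the defect by playing an online prediction game against the oracle. Our lower bound uses a chain of convex cones in which each link takes $\Omega(\rho)$ gradient steps to cross.

## 2 NOTATION AND PRELIMINARIES

The dual norm is $\|\cdot\|_*$. We write $J(x)$ for any subgradient of $\frac12\|\cdot\|^2$ at $x$, so that $\langle J(x),x\rangle=\|x\|^2$ and $\|J(x)\|_*=\|x\|$.

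**Definition 1.** Let $V_\phi(u,x)=\phi(u)-\phi(x)-\langle\nabla\phi(x),u-x\rangle$. A convex function $\phi$ is *$L$-smooth* if $V_\phi(u,x)\le\frac L2\|u-x\|^2$ for all $u,x$. It is *$\mu$-strongly convex* if $V_\phi(u,x)\ge\frac\mu2\|u-x\|^2$ for all $u,x$.

**Definition 2.** Let $\mathcal Q\supseteq\operatorname{dom}h$ be closed and convex. A *mirror map* is a 1-strongly convex function $\psi$ on $\mathcal Q$, differentiable at $x_0$, for which the update

$$z^+=\operatorname*{argmin}_{u\in\mathcal Q}\{V_\psi(u,z)-\langle b,u\rangle\}\tag{4}$$

is well defined and preserves differentiability of $\psi$ at the current point.

Examples are the entropy on the simplex with the $\ell_1$ norm, and any differentiable 1-strongly convex function on $\mathbb R^d$. Unlike (3), the update (4) does not involve $h$. Its optimality condition gives

$$\langle b,u-z^+\rangle\le V_\psi(u,z)-V_\psi(u,z^+)-\tfrac12\|z^+-z\|^2\qquad(u\in\mathcal Q).\tag{5}$$

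**Definition 3.** A mirror map has *range* $\Delta$ if $V_\psi(u,x_0)\le\frac\Delta2\|u-x_0\|^2$ for all $u$.

Whenever we call a mirror map $\rho$-smooth or give its range, we take $\mathcal Q=\mathbb R^d$. Every norm has a $d$-smooth mirror map by John's theorem. The $\ell_p$ norm with $1<p\le2$ has a mirror map of range $1/(p-1)$, and the $\ell_1$ norm has one of range $O(\log d)$.

## 3 LINEAR COUPLING WITHOUT THE BREGMAN PROXIMAL OPERATOR

### 3.1 THE $(\alpha,\xi)$-SUBOPTIMAL GRADIENT STEP

Fix $\alpha\ge1$ and $\xi\ge0$. Given $x$, $c$ and $\lambda>0$, the oracle returns any point $y=\mathsf G(x,c,\lambda)$ such that, for all $u$,

$$\langle c,y\rangle+h(y)+\tfrac\lambda2\|y-x\|^2\le\langle c,u\rangle+h(u)+\tfrac{\alpha\lambda}2\|u-x\|^2+\xi.\tag{6}$$

The case $\alpha=1$ is the criterion of Zhou and Pan. The step is *exact* if also $\xi=0$.

We let $\lambda$ vary, just as $\eta$ varies in (3). If $h$ is an indicator function or is positively homogeneous, an exact step with any $\lambda$ reduces by rescaling to one with $\lambda=L$.

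### 3.2 FORECASTERS AND THE ALGORITHM

**Definition 4.** A *forecaster* of length $m$ and tolerance $\varepsilon$ chooses each of $p_1,\dots,p_m$ after seeing only the earlier terms $v_1,\dots,v_{i-1}$ of a sequence of vectors. For every sequence, it must guarantee

$$\frac1m\sum_{i=1}^m\langle p_i,v_i\rangle\ge\|\bar v\|^2-\varepsilon S,\qquad\|\bar p\|_*^2\le100\,S.\tag{7}$$

Here $\bar v$ and $\bar p$ are the averages, and $S=\frac1m\sum_i\|v_i\|^2$.

With hindsight, $p_i=J(\bar v)$ would achieve $\varepsilon=0$. Thus $m$ measures how long it takes to learn the direction of a mean. A forecaster depends only on the norm.

Algorithm 1 keeps the coupling and the gradient step of linear coupling. After every $n$ such steps, it performs a *correction* in place of (3).

---

**Algorithm 1** Linear coupling with gradient steps only

**Input:** $x_0,L,\alpha$, integers $n,T\ge1$, and a forecaster of length $m$ and tolerance $1/(8\alpha)$.

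**Initialize:** $\theta=1/(1600\alpha)$, $y=z=x_0$, $A=0$, $s=0$, $j=0$.

Repeat the following round $T$ times.

1. *Coupling.* Do $n$ times:
   - Set $j\leftarrow j+1$, $a\leftarrow\dfrac{\theta j}{\alpha nL}$, $A\leftarrow A+a$ and $\tau\leftarrow a/A$.
   - Set $x\leftarrow\tau z+(1-\tau)y$.
   - Set $y\leftarrow\mathsf G(x,\nabla g(x),L)$ and $s\leftarrow s+a\nabla g(x)$.
2. *Correction* (omitted in the last round).
   - Set $c\leftarrow s+\nabla\psi(z)-\nabla\psi(x_0)$.
   - For $i=1,\dots,m$, obtain $p_i$ from a fresh run of the forecaster and reply with
   $$v_i=\mathsf G\Big(z,\frac{c+2\theta p_i}A,\frac\theta{\alpha A}\Big)-z.$$
   - Update $z$ by (4) with $b=2\theta\bar p$.

**Output:** $y$.

---

## 4 CONVERGENCE ANALYSIS

Section 4.1 constructs forecasters. Sections 4.2 and 4.3 treat convex and strongly convex $g$. The proofs are in Appendix A, and constants have not been optimized.

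### 4.1 EXISTENCE OF FORECASTERS

**Lemma 1.** *Let $\phi$ be convex and $\rho$-smooth on $\mathbb R^d$, with $\phi(0)=0$ and $\phi\ge\frac12\|\cdot\|^2$. Then there is a forecaster of tolerance $\varepsilon$ and length $\lceil2\rho/\varepsilon\rceil$.*

Strong convexity can replace smoothness, at an exponential cost.

**Lemma 2.** *Let $\phi$ be 1-strongly convex on $\mathbb R^d$, with $0\le\phi\le\frac\Delta2\|\cdot\|^2$. Then there is a forecaster of tolerance $\varepsilon$ and length $2^{\lceil10\Delta/\varepsilon\rceil}$.*

Both lemmas adapt known martingale arguments to individual sequences, in the spirit of Rakhlin and Sridharan [2017]. Lemma 1 uses a smooth potential as in Juditsky and Nemirovski [2008]. Lemma 2 is an online form of the dyadic argument that uniform convexity implies nontrivial martingale type [Pisier, 1975], which goes back to James and to Gurarii and Gurarii.

### 4.2 CONVERGENCE RATES FOR CONVEX $g$

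Let $a_j$ and $x_j$ be the values of $a$ and $x$ in the $j$-th coupling step, and let $\ell_j$ be the linearization of $g$ at $x_j$. Summing over the steps taken so far, define

$$M(u)=\sum_ja_j\big(\ell_j(u)+h(u)\big)+V_\psi(u,x_0)-V_\psi(u,z).$$

We say that the algorithm has *defect* $(\gamma,E)$ if

$$Af(y)\le M(u)+\gamma\|u-z\|^2+E\qquad\text{for all }u\in\operatorname{dom}h.\tag{8}$$

The initial defect is $(0,0)$, with $Af(y)$ read as $0$. Coupling steps increase the quadratic term slowly.

**Lemma 3.** *A coupling step turns defect $(\gamma,E)$ into defect $(\gamma+\theta/n,\ E+A\xi)$, where $A$ is the updated value.*

The key fact is that a correction halves this term and, when $\xi=0$, loses nothing else.

**Lemma 4.** *A correction turns defect $(2\theta,E)$ into defect $(\theta,\ E+A\xi)$.*

**Theorem 1.** *For every norm and mirror map, Algorithm 1 satisfies*

$$f(y)-f(x^\star)\le\frac{3200\,\alpha^2LV_\psi(x^\star,x_0)}{nT^2}+(nT+T-1)\,\xi.\tag{9}$$

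*For every $N\ge1$, one can choose $n$ and $T$ so that it makes at most $N$ calls to each of $\mathsf G$ and $\nabla g$, and*

$$f(y)-f(x^\star)\le51200\,\alpha^2\,\frac{\min\{m,N\}\,LV_\psi(x^\star,x_0)}{N^2}+N\xi.\tag{10}$$

Applying Lemmas 1 and 2 to $\phi(v)=V_\psi(x_0+v,x_0)$ gives the following.

**Corollary 1.** *The bound (10) holds with $m=\lceil16\alpha\rho\rceil$ if $\psi$ is $\rho$-smooth, and with $m=2^{\lceil80\alpha\Delta\rceil}$ if $\psi$ has range $\Delta$.*

**Remark 1.** For $\rho$-smooth $\psi$, one could instead solve (3) by an inner loop of gradient steps and apply Theorem 1 of Zhou and Pan [2022]. The inner problem has condition number $\rho$, so this gives $\rho^2LV/N^2$ up to logarithms. Corollary 1 removes the logarithms and one factor of $\rho$. It also applies when $\psi$ is not smooth, in which case the inner loop has no guaranteed linear rate.

**Remark 2.** For fixed $p\in(1,2]$, Corollary 1 gives a dimension-free accelerated rate in every norm within a constant factor of $\ell_p$, including polyhedral ones. If gradients of $g$ are the expensive part, taking $n=1$ with exact steps uses only $O(\sqrt{LV/\epsilon})$ of them, regardless of $m$.

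### 4.3 CONVERGENCE RATES FOR STRONGLY CONVEX $g$

The standard restarting argument now gives a linear rate in general norms.

**Theorem 2.** *Let $g$ be $\mu$-strongly convex, let $\psi$ have range $\Delta$, and let $x_0\in\operatorname{dom}h$. Run Algorithm 1 with $n=m$ and $T=\lceil80\alpha\sqrt{\Delta L/(m\mu)}\rceil$. Restart from each output, translating $\psi$ to the new starting point. After $r$ runs,*

$$f(y)-f(x^\star)\le2^{-r}\big(f(x_0)-f(x^\star)\big)+2(m+1)T\xi.$$

*Each run makes $O(m+\alpha\sqrt{m\Delta L/\mu})$ oracle calls.*

## 5 LOWER BOUNDS

In this section, all steps are exact and $x_0=0$. An *$N$-call method* knows the norm, the mirror map and the problem parameters. It makes at most $N$ arbitrary queries to $\mathsf G$ and at most $N$ to $(g,\nabla g)$, and then outputs any point. No span condition is imposed. The proofs are in Appendix B.

### 5.1 THE $\ell_1$ NORM

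In $\ell_1$, acceleration is impossible until $N$ is comparable to the dimension.

**Proposition 1.** *Equip $\mathbb R^{4N}$ with the $\ell_1$ norm. Every $N$-call method, even a randomized one, has expected error at least $LR^2/(16N)$ on some problem with $\|x^\star\|_1=R$.*

With mirror steps, the error on this class is $O(LR^2\log(2N)/N^2)$.

### 5.2 THE OPTIMAL RATES

Proposition 1 leaves open the possibility that the missing mirror step only causes an initial delay. In fact the loss persists at every horizon.

**Theorem 3.** *Let $\rho\ge2$ and $N\ge1$ be integers, and let $L,D>0$. There is a finite-dimensional normed space with a $\rho$-smooth mirror map such that every deterministic $N$-call method has error at least*

$$\frac{\rho LD}{56(\rho+8N)^2}$$

*on some problem with $V_\psi(x^\star,0)=D$. In this problem, $h$ is the indicator function of a linear subspace.*

By the *optimal error* of a class, we mean the minimax error of deterministic $N$-call methods, maximized over the dimensions, norms and mirror maps in the class.

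**Corollary 2.** *For $\rho$-smooth mirror maps with $\rho\ge2$, and problems with $V_\psi(x^\star,0)\le D$, the optimal error is $\Theta(\min\{\rho,N\}LD/N^2)$.*

**Corollary 3.** *Let $\Delta\ge16$ and $N\ge e^{\Delta/8}$. For mirror maps of range $\Delta$, and problems with $\|x^\star\|\le R$, the optimal error lies between*

$$c\,e^{\Delta/8}\frac{LR^2}{N^2}\qquad\text{and}\qquad C\,\Delta\,2^{80\Delta}\frac{LR^2}{N^2},$$

*where $c,C>0$ are universal constants.*

**Remark 3.** Since the hard $h$ is an indicator function, both corollaries also hold for constrained smooth minimization with $\lambda$ fixed at $L$.

## 6 CONCLUSION

The Bregman proximal operator affects the constant of linear coupling but not its exponent. It is worth a factor of order $\min\{\rho,N\}$ for a $\rho$-smooth mirror map, and a factor exponential in the range for a general one. We have not determined the optimal rate for each individual norm, or whether randomization helps when $N\gg\rho$.

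## A PROOFS OF THE UPPER BOUNDS

### A.1 PROOF OF LEMMA 1

Define $\Phi(x)=\min_w\{\phi(w)+\frac12\|x-w\|^2\}$. Choose a minimizer $w$ and put $P(x)=\nabla\phi(w)$. The assumptions on $\phi$ give $\frac14\|x\|^2\le\Phi(x)\le\frac12\|x\|^2$.

By optimality, $P(x)$ is a subgradient of $\frac12\|\cdot\|^2$ at $x-w$. Hence $\|P(x)\|_*=\|x-w\|\le\sqrt{2\Phi(x)}\le\|x\|$. Using $w+v$ as a candidate in the definition of $\Phi(x+v)$ gives

$$\Phi(x+v)\le\Phi(x)+\langle P(x),v\rangle+\tfrac\rho2\|v\|^2.$$

Set $p_i=\frac4mP(v_1+\dots+v_{i-1})$. Sum the last inequality along the partial sums and multiply by $4/m^2$:

$$\|\bar v\|^2\le\frac4{m^2}\Phi(m\bar v)\le\frac1m\sum_i\langle p_i,v_i\rangle+\frac{2\rho}mS.$$

Also $\|p_i\|_*\le\frac4m\sum_l\|v_l\|\le4\sqrt S$. Thus (7) holds when $m\ge2\rho/\varepsilon$. ∎

### A.2 PROOF OF LEMMA 2

Let $r=\lceil10\Delta/\varepsilon\rceil$ and $m=2^r$. For a dyadic interval $I\subseteq\{1,\dots,m\}$, let $v_I$ be the average of the $v_i$ over $I$. If $|I|\ge2$, let $I'$ and $I''$ be its left and right halves. Set

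$$p_i=\frac{10}r\sum_{I:\ i\in I''}J(v_{I'}).$$

This depends only on $v_1,\dots,v_{i-1}$.

Fix $I$, and write $t=\|v_{I'}\|$ and $\delta=\|v_{I'}-v_{I''}\|$. Then $\langle J(v_{I'}),v_{I''}\rangle\ge t^2-t\delta$ and $\|v_I\|\le t+\delta/2$. By strong convexity,

$$\begin{aligned}
\frac{\phi(v_{I'})+\phi(v_{I''})}2-\phi(v_I)+\frac14\langle J(v_{I'}),v_{I''}\rangle
&\ge\frac{\delta^2}8+\frac{t^2-t\delta}4\\
&=\frac1{20}\Big(t+\frac\delta2\Big)^2+\frac15\Big(t-\frac{3\delta}4\Big)^2\\
&\ge\frac{\|v_I\|^2}{20}.
\end{aligned}$$

Multiply by $|I|/m$ and sum over all $I$ with $|I|\ge2$. The $\phi$ terms telescope to $\frac1m\sum_i\phi(v_i)-\phi(\bar v)\le\Delta S/2$. By Jensen's inequality, each of the $r$ levels contributes at least $\|\bar v\|^2/20$ on the right. Therefore

$$\frac\Delta2S+\frac r{20}\cdot\frac1m\sum_i\langle p_i,v_i\rangle\ge\frac r{20}\|\bar v\|^2,$$

which gives the first part of (7). The second follows from

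$$\|\bar p\|_*\le\frac{10}{rm}\sum_I|I'|\,\|v_{I'}\|\le\frac{10}m\sum_i\|v_i\|\le10\sqrt S.\qquad∎$$

### A.3 PROOF OF LEMMA 3

Let $y^+$ be the new point. For $u\in\operatorname{dom}h$, put $u'=(1-\tau)y+\tau u$, so that $u'-x=\tau(u-z)$. Smoothness, (6) at $u'$, and convexity give

$$\begin{aligned}
f(y^+)&\le\ell_j(y^+)+h(y^+)+\tfrac L2\|y^+-x\|^2\\
&\le(1-\tau)f(y)+\tau\big(\ell_j(u)+h(u)\big)+\tfrac{\alpha L\tau^2}2\|u-z\|^2+\xi.
\end{aligned}$$

Multiply by the updated $A$ and apply (8), noting that $(1-\tau)A$ is the previous value of $A$. Since $\tau=2/(j+1)$, the added quadratic coefficient is

$$\frac{\alpha LA\tau^2}2=\frac{\alpha La}{j+1}\le\frac\theta n.\qquad∎$$

### A.4 PROOF OF LEMMA 4

Before $z$ is updated, $M(u)=\langle c,u\rangle+Ah(u)+\text{const}$. Multiplying (6) by $A$ therefore gives, for all $u\in\operatorname{dom}h$,

$$M(z+v_i)+2\theta\langle p_i,v_i\rangle+\frac\theta{2\alpha}\|v_i\|^2\le M(u)+2\theta\langle p_i,u-z\rangle+\frac\theta2\|u-z\|^2+A\xi.\tag{11}$$

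The point $z+\bar v$ lies in $\operatorname{dom}h$. Convexity and the assumed defect give

$$\frac1m\sum_iM(z+v_i)\ge M(z+\bar v)\ge Af(y)-E-2\theta\|\bar v\|^2.$$

By (7) with $\varepsilon=1/(8\alpha)$, the forecasts cancel the last term. The average of the left side of (11) is thus at least $Af(y)-E+\frac\theta{4\alpha}S$. Moreover, $\|b\|_*^2\le400\theta^2S=\frac\theta{4\alpha}S$. Hence

$$Af(y)\le M(u)+\langle b,u-z\rangle-\|b\|_*^2+\frac\theta2\|u-z\|^2+E+A\xi.\tag{12}$$

Let $\delta=\|z^+-z\|$. By (5) and $\|b\|_*\delta-\|b\|_*^2\le\delta^2/4$,

$$\langle b,u-z\rangle-\|b\|_*^2\le V_\psi(u,z)-V_\psi(u,z^+)-\delta^2/4.$$

Also $\frac\theta2\|u-z\|^2\le\theta\|u-z^+\|^2+\theta\delta^2$. Substitute both bounds into (12) and use $\theta\le1/4$. The result follows because $M(u)+V_\psi(u,z)-V_\psi(u,z^+)$ is the updated model. ∎

### A.5 PROOF OF THEOREM 1

By Lemmas 3 and 4, each round starts with $\gamma\le\theta$ and ends its coupling steps with $\gamma\le2\theta$. Since $A$ increases, the final defect is $(2\theta,(nT+T-1)A\xi)$.

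Now take $u=x^\star$ in (8). We have $2\theta\le1/2$,

$$M(x^\star)\le Af(x^\star)+V_\psi(x^\star,x_0)-\tfrac12\|x^\star-z\|^2,$$

and

$$A=\frac{\theta\,nT(nT+1)}{2\alpha nL}\ge\frac{nT^2}{3200\alpha^2L}.$$

Dividing (8) by $A$ proves (9).

The algorithm makes $nT+m(T-1)$ calls to $\mathsf G$. If $N<2m$, choose $n=N$ and $T=1$. Otherwise choose $n=m$ and $T=\lfloor N/(2m)\rfloor\ge N/(4m)$. In both cases (9) implies (10). ∎

### A.6 PROOF OF THEOREM 2

For a run starting at $x$, the initial divergence is at most $\frac\Delta2\|x-x^\star\|^2\le\frac\Delta\mu(f(x)-f(x^\star))$. By (9) and the choice of $T$, the new gap is at most half the old gap plus $(m+1)T\xi$. Iterating proves the claim. ∎

## B PROOFS OF THE LOWER BOUNDS

### B.1 PROOF OF PROPOSITION 1

Let $d=4N$, $\beta=LR/d$, and let $\sigma\in\{\pm1\}^d$ be uniformly random. Take $g(x)=\frac L2\|x\|_2^2$ and $h(x)=\beta\langle\sigma,x\rangle$. Then $g$ is $L$-smooth in $\ell_1$, and $x^\star=-\beta\sigma/L$ has norm $R$.

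An exact step may choose any $i$ maximizing $|c_i+\beta\sigma_i|$ and subtract $(c_i+\beta\sigma_i)/\lambda$ from $x_i$. To answer a query, expose the unexposed signs in decreasing order of $|c_i|$, stopping when $\sigma_ic_i\ge0$ or none remain. The maximum is then attained at an exposed coordinate, which we use.

Each query exposes at most two signs in expectation, so at least $d/2$ remain unexposed in expectation. Conditionally on the history, these signs are uniform. Each therefore contributes at least $\beta^2/(2L)$ to the expected error $\mathbb E\,\frac L2\|\hat x-x^\star\|_2^2$ of the output $\hat x$. The total is at least $d\beta^2/(4L)=LR^2/(16N)$, and some $\sigma$ attains this bound. ∎

### B.2 PROOF OF THEOREM 3

We use a chain with adaptively chosen hidden directions, as in Nemirovski and Yudin [1983] and Woodworth and Srebro [2016]. The additional ingredient is the cone $C$ below. It conceals the next link until a quarter of the current link has been found.

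**The space.** Let $q=\rho-1$ and $K=1+\lfloor8N/\rho\rfloor$. A point has $K+1$ blocks, and block $k$ has rows $x_{k,0},\dots,x_{k,q}\in\mathbb R^{3N+2}$. Set

$$\|x\|^2=\sum_{k=1}^{K+1}\Big(\sum_{i=0}^q\|x_{k,i}\|_2\Big)^2,\qquad\psi(x)=\frac\rho2\|x\|_2^2.\tag{13}$$

Since $\|x\|_2^2\le\|x\|^2\le\rho\|x\|_2^2$, the function $\psi$ is a $\rho$-smooth mirror map.

**The problem.** For unit vectors $e_{k,i}$ to be chosen later, define

$$s_k=\langle e_{k,0},x_{k,0}\rangle,\qquad\zeta_k=\big(\langle e_{k,i},x_{k,i}\rangle\big)_{i=1}^q.$$

For $\zeta\in\mathbb R^q$, let $t(\zeta)=\langle\mathbf 1,\zeta\rangle/\sqrt q$, and define the closed convex cone

$$C=\{(s,\zeta,s'):\ \|\zeta\|_2\le s,\ \ 2t(\zeta)-s\le s'\}.$$

Put $\beta=\sqrt{D/(\rho(K+1))}$. With Euclidean distances, let

$$g(x)=\frac L4\Big[(\beta-s_1)^2+\sum_{k=1}^K\operatorname{dist}\big((s_k,\zeta_k,s_{k+1}),C\big)^2\Big].$$

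Let $h$ be the indicator function of $\{x:t(\zeta_k)=s_k\text{ for all }k\}$.

Each term in the brackets is convex and 2-smooth in its own coordinates, and each coordinate occurs in at most two terms. Thus $g$ is $L$-smooth in $\|\cdot\|_2$, and hence in $\|\cdot\|$.

The point with $x^\star_{k,0}=\beta e_{k,0}$ and $x^\star_{k,i}=\beta e_{k,i}/\sqrt q$ for $i\ge1$ satisfies $f(x^\star)=0$ and $V_\psi(x^\star,0)=D$.

**Points with $s_{K+1}=0$ have large error.** We may assume that $h(x)=0$. The linear form $2t(\zeta)-s-s'$ has Euclidean norm $\sqrt6$ and is nonpositive on $C$. Since $t(\zeta_k)=s_k$,

$$s_k-s_{k+1}\le\sqrt6\,\operatorname{dist}\big((s_k,\zeta_k,s_{k+1}),C\big).$$

Write $\beta=(\beta-s_1)+\sum_{k\le K}(s_k-s_{k+1})$ and apply Cauchy–Schwarz to obtain $\beta^2\le(6K+1)\cdot4g(x)/L$. Therefore

$$f(x)\ge\frac{LD}{4\rho(K+1)(6K+1)}\ge\frac{LD}{56\rho K^2}\ge\frac{\rho LD}{56(\rho+8N)^2}.\tag{14}$$

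**The adversary.** It remains to force $s_{K+1}=0$ at the output. At *stage $k$*, the adversary has fixed:

- all vectors in blocks before $k$;
- the vector $e_{k,0}$;
- the vectors $e_{k,i}$ for $i$ in a set $\mathcal R\subseteq\{1,\dots,q\}$ with $|\mathcal R|\le q/4$.

All other vectors are *hidden*. Initially $k=1$ and $\mathcal R=\emptyset$.

Whenever a vector is fixed, it is chosen orthogonal to the corresponding row of every $x$ and $c$ queried so far, including the current query. Vectors still hidden at the end are also chosen orthogonal to the corresponding row of the output. There are at most $3N+1$ conditions, so such a choice exists. In particular, the hidden coordinates of each query are zero. We show that each query has an answer that stays correct under all later choices.

*Queries to $g$.* The first term and the distance terms with index less than $k$ involve only fixed vectors. Those with index greater than $k$ are evaluated at $0\in C$, so they vanish together with their gradients.

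Term $k$ is evaluated at $(s_k,\zeta_k,0)$, where $\zeta_k$ is supported on $\mathcal R$. Project this point onto the larger set $\{(s,\zeta,s'):\|\zeta\|_2\le s\}$. The result is $(\tilde s,\tilde\zeta,0)$, with $\tilde\zeta$ a multiple of $\zeta_k$. Since

$$2t(\tilde\zeta)\le2\sqrt{|\mathcal R|/q}\,\|\tilde\zeta\|_2\le\tilde s,$$

the result lies in $C$ and is therefore the projection onto $C$. No hidden coordinate has moved. Thus $g(x)$ and $\nabla g(x)$ depend only on fixed vectors.

*Queries to $\mathsf G$.* The problem separates over blocks. Suppressing the block index, the displacement $v=y-x$ must minimize

$$\sum_{i=0}^q\langle c_i,v_i\rangle+\frac\lambda2\Big(\sum_{i=0}^q\|v_i\|_2\Big)^2
\quad\text{subject to}\quad
\frac1{\sqrt q}\sum_{i=1}^q\langle e_i,v_i\rangle-\langle e_0,v_0\rangle=s-t(\zeta).\tag{15}$$

The right side of the constraint is evaluated at $x$ and depends only on fixed vectors.

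In a block before $k$, all data are fixed, and we return any solution.

In a block after $k$, choose $i$ maximizing $\|c_i\|_2$, set $v_i=-c_i/\lambda$, and set the other rows to zero. This minimizes the objective without the constraint. It is also feasible, because both sides of the constraint vanish.

In block $k$, choose the hidden vectors provisionally, subject to the orthogonality rule. We claim that (15) has a solution with at most two nonzero rows. Take any nonzero solution and rescale its nonzero rows by nonnegative factors, preserving both $\sum_i\|v_i\|_2$ and the constraint. The admissible factors form a nonempty polytope defined by two equations and nonnegativity. The objective is affine on this polytope, so it is minimized at a vertex, and a vertex has at most two nonzero factors. This proves the claim.

Return such a solution. Fix the provisional vectors in its nonzero rows, adding their indices to $\mathcal R$, and discard the other provisional choices. Any later choice for a discarded vector $e_i$ is the image of the provisional one under an orthogonal map fixing $c_i$, so the optimal value of (15) is unchanged. The returned $v$ vanishes in these rows, so it remains feasible with the same value. It is therefore an exact answer.

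If now $|\mathcal R|>q/4$, fix the rest of block $k$ and the vector $e_{k+1,0}$, and pass to stage $k+1$ with $\mathcal R=\emptyset$.

**Counting.** Each call to $\mathsf G$ adds at most two indices to $\mathcal R$. Completing a stage therefore takes more than $q/8$ calls, and hence, by integrality, at least $\rho/8$. After $N$ calls, the stage is at most $K$. So $e_{K+1,0}$ is still hidden, the output has $s_{K+1}=0$, and (14) applies. ∎

### B.3 PROOFS OF COROLLARIES 2 AND 3

Both upper bounds follow from Corollary 1 with $\alpha=1$ and $\xi=0$. For Corollary 3, we also use $V_\psi(x^\star,0)\le\Delta R^2/2$.

For the lower bound in Corollary 2, apply Theorem 3 with $\rho'=\min\{\lfloor\rho\rfloor,2N\}$. A $\rho'$-smooth function is $\rho$-smooth, and the resulting error is at least $\rho'LD/(5600N^2)$.

For Corollary 3, apply Theorem 3 with $\rho=\lfloor e^{\Delta/8}\rfloor$ and $D=R^2/2$. Then $\|x^\star\|\le R$, and $N\ge\rho$ gives the stated error. It remains to find a mirror map of range $\Delta$ for the norm (13).

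Let $p=1+1/\ln\rho\in(1,2]$ and define

$$|x|^2=\sum_k\Big(\sum_i\|x_{k,i}\|_2^p\Big)^{2/p}.$$

Hölder's inequality gives $|x|\le\|x\|\le\rho^{1-1/p}|x|\le e|x|$.

For $1<p\le2$, the function $\frac12\|\cdot\|_{L_p}^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_{L_p}$ [Ball et al., 1994]. Each block embeds isometrically in an $L_p$ space, by pairing its rows with a suitably scaled Gaussian vector. Summing over blocks shows that $\frac12|\cdot|^2$ is $(p-1)$-strongly convex with respect to $|\cdot|$.

Consequently $\frac12e^2(\ln\rho)\,|x|^2$ is a differentiable mirror map for $\|\cdot\|$, and its range is $e^2\ln\rho\le\Delta$. ∎
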